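\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\crk}{crk}

\begin{document}

\title{Global Identifiability of Ising Mixtures\\ with Unknown Weights and Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that two mixtures of at most $K$ Ising models with the same distribution have the same interaction effects outside a set of variables whose size is polynomial in $K$. Nothing is assumed about the weights, the main effects, the graphs or the number of variables. Consequently, an Ising mixture is globally identifiable, with nonsingular Fisher information, at every parameter whose components differ pairwise on graphs with vertex cover number above a polynomial threshold. Examples show that the threshold must grow at least linearly in $K$.
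\end{abstract}

\section{Introduction}

A mixture of Ising models describes binary data from a population whose subgroups have different patterns of association. \citet{miao2023} developed Bayesian methods for these mixtures and read the fitted components as graphs of subpopulations. Such a reading requires the distribution to determine the components. Their main identifiability result, Proposition~5.2, gives local identifiability under three assumptions: the components share their main effects, the weights are known, and no variable has an interaction in more than one component.

Identifiability is well understood when the variables, or fixed blocks of them, are independent within each component. The theorem of \citet{kruskal1977} then gives conditions that can be checked at a given parameter \citep{allman2009}, and \citet{lovitz2023} weakened those conditions. The results we know for dependent variables are local, or hold outside an unspecified null set, or restrict the graphs. None of them says whether a given mixture can be reproduced by another one with different, possibly complete, graphs.

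We answer this question whenever the interactions of any two components remain different after the deletion of polynomially many variables in $K$. All three assumptions of \citet{miao2023} can then be dropped, and the conclusion becomes global. Section~\ref{sec:model} introduces the model and the measure of separation. Section~\ref{sec:id} states the main theorems and gives lower bounds. It also strengthens the earlier proposition in its own setting, where the graphs may be small. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:app} contains the proofs.

\section{Ising Mixture Models}\label{sec:model}

\subsection{Notation}

Let $[d]=\{1,\dots,d\}$. The Ising model with main effects $\theta_v\in\R$ and interaction effects $\theta_{v'v}\in\R$ gives the cell $x\in\{0,1\}^d$ the probability
\[
p_x(\bm\theta)\propto\exp\Big(\sum_v\theta_vx_v+\sum_{v'<v}\theta_{v'v}x_{v'}x_v\Big).
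\]
Write $\bm p(\bm\theta)$ for the vector of these probabilities. It determines $\bm\theta$. A mixture with $K$ components has parameters $\bm\Theta=(\bm\theta^{(k)}:k\in[K])$, positive weights $\bm w=(w^{(k)}:k\in[K])$ that sum to one, and cell probabilities
\[
\bm p_{\rm mix}(\bm w,\bm\Theta)=\sum_{k=1}^Kw^{(k)}\bm p(\bm\theta^{(k)}).
\]
Its Fisher information is taken with respect to $w^{(1)},\dots,w^{(K-1)}$ and all entries of $\bm\Theta$, including those that equal zero. For $D\subseteq[d]$, let $\bm\theta_{-D}=(\theta_{v'v}:v'<v,\ v',v\notin D)$ be the array of interactions among the variables outside $D$.

\subsection{Difference graphs}

The \emph{difference graph} $G_{kl}$ of components $k$ and $l$ has vertex set $[d]$ and an edge $\{v',v\}$ whenever $\theta^{(k)}_{v'v}\ne\theta^{(l)}_{v'v}$. The vertex cover number $\tau(G)$ is the least size of a set of vertices meeting every edge of $G$. The vertices of a maximal matching form such a set, so $G$ has a matching with at least $\tau(G)/2$ edges. For $K\ge2$, define the \emph{separation}
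\[
\sep(\bm\Theta)=\min_{k\ne l}\tau(G_{kl}).
\]
This is the least number of variables whose deletion leaves two components with the same interactions. It does not depend on how large the differences are.

\section{Identifiability of Ising mixture models}\label{sec:id}

We first describe the closest results. \citet{stanghellini2013} characterize full rank of the parametrization for graphical models with a known graph and one binary hidden variable. This is a local statement about two components. \citet{montufar2017} and \citet{alexandr2024} compute dimensions of mixtures of interaction models and of decomposable models, and \citet{massarenti2022} pass from dimensions to uniqueness of decompositions. Such methods can allow far more components than ours. However, they concern generic points of a prescribed model, and sparse parameters are not generic in the model with complete graphs. \citet{anandkumar2012} recover mixtures of graphical models whose union graph has small separators and an isolated vertex.

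The model for our first theorem is the splitting theorem of \citet{lovitz2023}. It implies that $n$ product tensors in a minimal linear dependence differ in at most $n-2$ factors. We deduce uniqueness from splitting as they do. Their theorem does not apply to general Ising models, which need not factor over any partition of the variables.

\subsection{Main results and examples}

\begin{definition}
A mixture with $K$ components is globally identifiable at $(\bm w,\bm\Theta)$ if every Ising mixture with at most $K$ components and the same cell probabilities is obtained from it by relabeling the components.
\end{definition}

The competing mixture in this definition may have any weights, main effects and graphs. Our first result limits how two representations of a distribution can differ, with no assumption on either of them.

\begin{theorem}\label{thm:split}
There is an absolute constant $C$ with the following property. Suppose that $\bm p_{\rm mix}(\bm w,\bm\Theta)=\bm p_{\rm mix}(\tilde{\bm w},\tilde{\bm\Theta})$, where the two mixtures have $K$ and $\tilde K$ components. Then there is a set $D\subseteq[d]$ with $|D|\le C(K+\tilde K)^{25}$ such that, for every array $\bm b$,
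\begin{equation}\label{eq:split}
\sum_{k:\ \bm\theta^{(k)}_{-D}=\bm b}w^{(k)}\bm p(\bm\theta^{(k)})
=\sum_{l:\ \tilde{\bm\theta}^{(l)}_{-D}=\bm b}\tilde w^{(l)}\bm p(\tilde{\bm\theta}^{(l)}).
\end{equation}
In particular, the same arrays of interactions outside $D$ occur in both mixtures, with the same total weights.
\end{theorem}

The set $D$ may depend on both mixtures, but the bound on its size does not depend on $d$. When no set of this size can hide the difference between two components, all parameters are determined.

\begin{theorem}\label{thm:id}
There is an absolute constant $C'$ such that the following hold for all $d$, all $K\ge2$ and every parameter $(\bm w,\bm\Theta)$.
\begin{enumerate}
\item[(a)] If $\sep(\bm\Theta)\ge C'K^{25}$, the mixture is globally identifiable at $(\bm w,\bm\Theta)$.
\item[(b)] If $\sep(\bm\Theta)\ge C'K^{116}$, its Fisher information at $(\bm w,\bm\Theta)$ is also nonsingular.
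\end{enumerate}
\end{theorem}

Under the disjointness assumption of \citet{miao2023}, $G_{kl}$ is the disjoint union of the graphs of components $k$ and $l$. Theorem~\ref{thm:id} uses only its vertex cover number. The components may therefore share all their edges, and may differ by arbitrarily small amounts.

The next example shows that counting the edges of $G_{kl}$ would not be enough.

\begin{example}[Many edges, small cover]\label{ex:star}
Let $K=2$ and $d\ge2$. Let $\theta^{(2)}_{1v}=1$ for $v\ge2$, and let all other entries of $\bm\Theta$ be zero. The components differ in $d-1$ interactions. For any weights, there is a curve through $(\bm w,\bm\Theta)$ along which $\bm p_{\rm mix}$ is constant.
\end{example}

The threshold must also grow with $K$. As usual, a parameter is locally identifiable if no other parameter in some neighborhood gives the same distribution.

\begin{example}[Linear separation is necessary]\label{ex:lower}
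For each $K\ge2$ there is a parameter with $\sep(\bm\Theta)=4K-4$ that is not locally identifiable and has singular Fisher information. Even in the model with common main effects and known weights, local identifiability can fail with $\sep(\bm\Theta)=K-1$.
\end{example}

The results extend to variables with any finite numbers of levels. In a \emph{pairwise model}, $\log p_x$ is a sum of arbitrary functions $\theta_v(x_v)$ and $\theta_{v'v}(x_{v'},x_v)$, so Potts models are included. Two components have the same interaction at $\{v',v\}$ if their tables $\theta_{v'v}$ differ by a function of the form $f(x_{v'})+g(x_v)$. Difference graphs and the groups in \eqref{eq:split} are defined accordingly. Identifiability then refers to the weights and the component distributions.

\begin{proposition}\label{prop:potts}
Theorems~\ref{thm:split} and~\ref{thm:id}(a) hold for mixtures of pairwise models, with exponent $27$ in place of $25$ and with constants independent of the numbers of levels.
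\end{proposition}

Theorem~\ref{thm:id} does not cover small graphs. In the setting of \citet{miao2023} these can be treated directly. Call a component \emph{exceptional} if its nonzero interactions form no edge, one edge or one triangle.

\begin{proposition}\label{prop:small}
Let $V_1,\dots,V_K\subseteq[d]$ be pairwise disjoint. Consider the mixtures with common main effects in which component $k$ has interactions only inside $V_k$. If two of them have the same cell probabilities, then they have the same $w^{(k)}$ and $\bm\theta^{(k)}$ for every component that is not exceptional. They also have the same $\bm\theta^{(k)}$ for every exceptional component to which they give the same weight.
\end{proposition}

With known weights this contains Proposition~5.2 of \citet{miao2023}. If at most one component is exceptional, no weight needs to be known, because the weights sum to one. Their Example~5.3 shows that two single edges are not identifiable with unknown weights. Triangles are also a real exception.

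\begin{example}[Two exceptional components]\label{ex:tri}
Let $d=6$, $V_1=\{1,2,3\}$ and $V_2=\{4,5,6\}$, with zero main effects. Let the values of $e^{\theta_{v'v}}$ be $(3/2,3/5,3/5)$ on the triangle of the first component and $(2,1/5,1/5)$ on that of the second. Form a second mixture by exchanging these two triples. For suitable weights, the two mixtures have the same cell probabilities.
\end{example}

\section{Discussion}\label{sec:disc}

The smallest separation that guarantees global identifiability lies between $4K-3$ and $O(K^{25})$. We have not determined its order. Our exponents are surely far from optimal, and Theorems~\ref{thm:split} and~\ref{thm:id} give no information about tables with few variables.

The proofs depend on the parameters being real. With $s=\sum_vx_v$ and $\mathrm i=\sqrt{-1}$, we have
\[
\mathrm i^{s^2}=\frac{1+\mathrm i}{2}+\frac{1-\mathrm i}{2}(-1)^s .
\]
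For every $d$, this expresses a complex Ising model on the complete graph through two models without interactions. Hence the splitting behind Theorem~\ref{thm:split}, unlike that for product tensors, does not hold over every field. We leave open whether polynomial bounds hold for real loglinear models with interactions of higher order.

\section{Appendix}\label{sec:app}

Throughout, $P$ and $E$ refer to a uniformly random point $x$ of the cube under consideration, and $x^a$ is $x$ with coordinate $a$ flipped. A \emph{quadratic} is a real multilinear polynomial $Q$ of degree at most two. Its interactions form a symmetric matrix $B$ with zero diagonal, whose nonzero entries define a graph $G(Q)$. The \emph{cut rank} $\crk Q$ is the largest rank of a submatrix $B_{ST}$ with $S\cap T=\emptyset$. Fixing one variable lowers the cut rank, and the size of a largest matching, by at most one. The symbols $C_1,C_2,C_3$ denote absolute positive integers, and constants in $O(\cdot)$ are absolute.

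We study identities $\sum_jR_je^{Q_j}=0$ on the cube. Lemma~\ref{lem:cluster} shows that, on most cells, such an identity splits into clusters whose exponents differ by quadratics of low cut rank. After a few variables are fixed, each cluster is a function of a few linear forms, up to a common factor. Lemma~\ref{lem:flat} then splits it further. Lemma~\ref{lem:exact} passes from most cells to all cells.

\subsection{Counting signs and zeros}

A \emph{Pfaffian chain} of length $r$ and degree at most $\delta$ is a sequence of analytic functions $h_1,\dots,h_r$ of $u\in\R^N$ such that each partial derivative of $h_j$ is a polynomial of degree at most $\delta$ in $u,h_1,\dots,h_j$. We use three published results.

\begin{enumerate}
\item[(F1)] The common zero set in $\R^N$ of finitely many polynomials of degree at most $\delta$ in $u$ and such a chain has at most $2^{r^2}(2N\delta)^{O(N+r)}$ connected components \citep{khovanskii1991,gabrielov2004}.
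\item[(F2)] A nontrivial linear combination of $s$ univariate normal densities with distinct variances has at most $2(s-1)$ real zeros \citep{kalai2010}.
\item[(F3)] For a finite set $\mathcal G\subset\R^m$ and independent uniform signs $\epsilon_a$, we have $E\max_{g\in\mathcal G}\sum_a\epsilon_ag_a\le\max_{g\in\mathcal G}\|g\|_2\sqrt{2\log|\mathcal G|}$ \citep{massart2000}.
\end{enumerate}
We also use the following elementary fact.
\begin{enumerate}
\item[(F4)] Let $r_j,q_j$ be real polynomials, and let $\sum_jr_je^{q_j}$ vanish on an affine space. Group the indices whose $q_j$ differ by constants on that space. Then the sum over each group vanishes there.
\end{enumerate}
To see (F4) at a given point, take a line through it on which all nonconstant differences $q_j-q_k$ stay nonconstant, and compare rates of growth along the line.

The first lemma is the counting argument of \citet{warren1968} and \citet{karpinski1997}.

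\begin{lemma}\label{lem:signs}
Let each of $F_1,\dots,F_M:\R^N\to\R$ be a polynomial of degree at most $\delta$ in $u$ and a Pfaffian chain of its own, of length at most $r$ and degree at most $\delta$, where $r,\delta\ge1$. The logarithm of the number of sign vectors $(\operatorname{sgn}F_a(u))_a\in\{-1,0,1\}^M$ is
$O\big(N^2r^2+Nr\log(2MN\delta)\big)$.
\end{lemma}

\begin{proof}
Choose one witness $u$ for each sign vector $\sigma$. For $\varepsilon_a>0$, let $\Omega_\sigma$ be the set on which each $F_a$ lies in $(-\infty,-2\varepsilon_a]$, $[-\varepsilon_a,\varepsilon_a]$ or $[2\varepsilon_a,\infty)$, according as $\sigma_a$ is $-1$, $0$ or $1$. These sets are closed and disjoint, and they contain their witnesses if the $\varepsilon_a$ are small. A smooth image of $\R^N$ in $\R^{N+1}$ is null. We can therefore choose the $\varepsilon_a$ so that at most $N$ of the $4M$ equations $F_a=\pm\varepsilon_a$, $F_a=\pm2\varepsilon_a$ hold at any point.

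In $\Omega_\sigma$ choose a point where an inclusion-maximal set of these equations holds. Let $Z$ be the connected component of their solution set through that point. By maximality, no further equation holds at any point of $Z\cap\Omega_\sigma$. Thus $Z\cap\Omega_\sigma$ is both open and closed in $Z$, and $Z\subseteq\Omega_\sigma$. Distinct sign vectors therefore give distinct sets $Z$. There are at most $(4M+1)^N$ sets of equations, and each involves a concatenated chain of length at most $Nr$. Now apply (F1).
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $g=\sum_{j=1}^nr_je^{q_j}$, where $r_j,q_j$ are univariate real polynomials of degree at most two. Then $g$ is identically zero or has at most $4n$ real zeros.
\end{lemma}

\begin{proof}
Suppose $g\not\equiv0$ and take any $z$ of its zeros. Each is a sign change, a strict local minimum or a strict local maximum. Replacing $g$ by $-g$ if needed, assume there are at least as many minima as maxima. For small $\varepsilon>0$, the function $g-\varepsilon$ changes sign near each sign change and twice near each minimum. It therefore has strictly opposite signs at the ends of $z$ intervals with disjoint interiors.

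These signs are unchanged if we replace each $r_je^{q_j}$ by $(e^{q_j+\gamma r_j}-e^{q_j})/\gamma$ for small $\gamma$. Counting $-\varepsilon e^0$, we now have $2n+1$ exponentials. Perturb the coefficients of $s^2$ in their exponents to make them distinct, where $s$ is the variable, and multiply by $e^{-\kappa s^2}$ with $\kappa$ large. By (F2), $z\le4n$.
\end{proof}

\subsection{Functions of a few linear forms}

The next lemma is an inequality of Littlewood--Offord type. \citet{fox2023} prove such inequalities for sets definable in an o-minimal structure that contain no line segment. We need to allow lines, and we need polynomial dependence on the dimension and the number of terms. The proof adapts the familiar way of bounding the sensitivity of a monotone function by its correlations with the coordinates.

\begin{lemma}\label{lem:flat}
There is a constant $C_1$ with the following property. Let $\lambda(x)=\sum_ax_a\lambda_a$ with $\lambda_a\in\R^t$. Let $F=\sum_{j=1}^nr_je^{q_j}$, where $r_j,q_j$ are polynomials of degree at most two on $\R^t$. Suppose we are given at most $n$ families, each containing $m=C_1n^6t^2$ disjoint sets of one or two coordinates. Then one set can be selected from each family so that the span $L$ of the $\lambda_a$ with $a$ in a selected set satisfies
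\[
P\big(F(\lambda(x))=0\ \text{ and }\ F\not\equiv0\text{ on }\lambda(x)+L\big)\le1/10 .
\]
\end{lemma}

\begin{proof}
We claim that for any set $A$ of $m$ coordinates and any subspaces $L_a\subseteq\R^t$,
\begin{equation}\label{eq:step}
\frac1m\sum_{a\in A}P\big(F\equiv0\text{ on }\lambda(x)+L_a\text{ but not on }\lambda(x)+L_a+\R\lambda_a\big)\le\frac1{20n}.
\end{equation}
Given the claim, start from $L=\{0\}$ and treat the families in turn. Write the members of the current family as $\{a,b\}$, allowing $a=b$. Apply \eqref{eq:step} to their first elements with $L_a=L$, and to their second elements with $L_b=L+\R\lambda_a$. For some member, replacing $L$ by $L+\R\lambda_a+\R\lambda_b$ then lowers $P(F\equiv0\text{ on }\lambda(x)+L)$ by at most $1/(10n)$. Summing these losses proves the lemma.

To prove \eqref{eq:step}, choose $\omega_a\in L_a$ with the following property for every cell $x$: if $F\not\equiv0$ on $\lambda(x)+L_a+\R\lambda_a$, then $F\not\equiv0$ on $\lambda(x)+\omega_a+\R\lambda_a$. Almost every point of $L_a$ will do, because $F$ is analytic and there are finitely many cells. Put $F_a(u)=F(u+\omega_a)$. The $a$th event in \eqref{eq:step} is contained in
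\[
\mathcal E_a=\{F_a(\lambda(x))=0\text{ and }F_a\not\equiv0\text{ on }\lambda(x)+\R\lambda_a\}.
\]
Let $z_a(u)$ be the indicator that $F_a(u)=0$, and define
\[
g_a(u)=\sum_{i=1}^m\Big(1-\frac{i-1}{m}\Big)\big[z_a(u-i\lambda_a)-z_a(u+i\lambda_a)\big].
\]
Telescoping gives
\[
g_a(u+\lambda_a)-g_a(u)=z_a(u)+z_a(u+\lambda_a)-\frac1m\sum_{i=1}^m\big[z_a(u-i\lambda_a)+z_a(u+(i+1)\lambda_a)\big].
\]
If $F_a\equiv0$ on $u+\R\lambda_a$, then $g_a=0$ there. Otherwise Lemma~\ref{lem:zeros} shows that $|g_a|\le4n$ there and that the last sum is at most $4n$. Pairing $x$ with $x^a$, we obtain
\begin{equation}\label{eq:corr}
E\big[(2x_a-1)\,g_a(\lambda(x))\big]\ge P(\mathcal E_a)-2n/m .
\end{equation}

The vector $(g_a(u))_{a\in A}$ has norm at most $4n\sqrt m$. It is determined by the signs of the $2m^2$ functions $F_a(u\pm i\lambda_a)$. Each of these is a polynomial of degree at most three in $u$ and a chain of $n$ exponentials, and the chain has degree at most two. By Lemma~\ref{lem:signs}, the vector takes at most $e^H$ values as $u$ ranges over $\R^t$, where $H=O(n^2t^2\log(2C_1))$. Summing \eqref{eq:corr} over $a$ and using (F3),
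\[
\frac1m\sum_{a\in A}P(\mathcal E_a)\le\frac{2n}m+4n\sqrt{\frac{2H}m}
=O\Big(\frac1n\sqrt{\frac{\log(2C_1)}{C_1}}\Big).
\]
This is at most $1/(20n)$ when $C_1$ is large.
\end{proof}

\begin{lemma}\label{lem:forms}
If $\crk Q\le\rho$, there is a set of at most $2\rho$ coordinates with the following property. Once these coordinates, and possibly others, are fixed, $Q$ agrees on the remaining cube with a polynomial of degree at most two in $2\rho+1$ linear forms.
\end{lemma}

\begin{proof}
Take a largest nonsingular $B_{ST}$ with $S\cap T=\emptyset$, and use the set $S\cup T$. For distinct $a,b$ outside it, adding row $a$ and column $b$ gives a singular matrix. Hence $B_{ab}=B_{aT}B_{ST}^{-1}B_{Sb}$. Since $x_a^2=x_a$, the restricted $Q$ differs by an affine function from
$\frac12(\sum_ax_aB_{aT})B_{ST}^{-1}(\sum_bx_bB_{Sb})$, where the sums run over the free coordinates.
\end{proof}

\subsection{Reduction to low cut rank}

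The following lemma says that the increments of a quadratic of high cut rank can rarely be computed from a few statistics of the cell.

\begin{lemma}\label{lem:rank}
There is a constant $C_2$ with the following property. Let $u:\{0,1\}^d\to\R^N$ have coordinates that are affine functions or exponentials of affine functions. Let $W$ be a map on the cube with $P(W(x)\ne W(x^a))\le\eta$ for every $a$. Let $\mathcal F$ be a set of at most $2^N$ functions of the form $P_1/P_2$ or $\log|P_1/P_2|$, where $P_1,P_2$ are polynomials on $\R^N$ of degree at most $N^2$.

For a quadratic $Q$, let $\mathcal E$ be the union of those level sets of $W$ on which $Q-\Psi\circ u$ is defined and constant for some $\Psi\in\mathcal F$. If $\crk Q\ge C_2N^2$, then $P(\mathcal E)\le8\eta+2^{-N}$.
\end{lemma}

\begin{proof}
Take $C_2$ divisible by $8$ and put $\rho=C_2N^2$. Choose disjoint $S,T$ of size $\rho$ with $B_{ST}$ nonsingular. By Markov's inequality, with probability at least $1-8\eta$ we have $W(x^a)=W(x)$ for at least $7\rho/8$ elements $a\in S$. If such an $x$ lies in $\mathcal E$, then for some $\Psi\in\mathcal F$ and some $S'\subseteq S$ of size $7\rho/8$,
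\begin{equation}\label{eq:grad}
Q(x^a)-Q(x)=\Psi(u(x^a))-\Psi(u(x))\qquad(a\in S'),
\end{equation}
with all terms defined. Fix $\Psi$ and $S'$. We show that \eqref{eq:grad} has probability at most $2^{-3\rho/4}$.

Choose $T'\subseteq T$ with $B_{S'T'}$ nonsingular, and fix all coordinates outside $T'$. For $a\in S'$ the value $x_a$ is now fixed. Therefore $u(x^a)=A_a(u(x))$ for an affine map $A_a$ that does not depend on $x_{T'}$. The left sides of \eqref{eq:grad} form an invertible affine function of $x_{T'}$. Inverting it, we find constants $\kappa_b,\kappa_{ba}$ such that every solution of \eqref{eq:grad} satisfies
\[
x_b=H_b(u(x))\quad(b\in T'),\qquad
H_b=\kappa_b+\sum_{a\in S'}\kappa_{ba}(\Psi\circ A_a-\Psi).
\]
Define $H_b^\varepsilon$ by replacing $\Psi$, according to its form, with
\[
\frac{P_1P_2}{P_2^2+\varepsilon}\qquad\text{or}\qquad\frac12\log\frac{P_1^2+\varepsilon}{P_2^2+\varepsilon}.
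\]
These functions are analytic on all of $\R^N$. For small $\varepsilon>0$, the sign of $H_b^\varepsilon(u(x))-1/2$ is $2x_b-1$ at every solution. Distinct solutions thus give distinct sign vectors.

Let $\Pi$ be the product of $(P_1^2+\varepsilon)(P_2^2+\varepsilon)$ and its compositions with all the $A_a$, and let $h=1/\Pi$. Every partial derivative of $h$ or of $H_b^\varepsilon$ is $h^2$ times a polynomial in $u$ of degree $O(N^2\rho)$. So $(h,H_b^\varepsilon)$ is a Pfaffian chain of length two, however many logarithms occur in $H_b^\varepsilon$. By Lemma~\ref{lem:signs}, the number of solutions is at most $\exp(O(N^2+N\log\rho))$. This is at most $2^{\rho/8}$ for large $C_2$. As $x_{T'}$ takes $2^{7\rho/8}$ values, the claimed probability bound follows.

Finally, there are $\binom{\rho}{\rho/8}\le(8e)^{\rho/8}\le2^{5\rho/8}$ choices of $S'$. Hence $P(\mathcal E)\le8\eta+2^{N-\rho/8}\le8\eta+2^{-N}$.
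\end{proof}

Case (i) of the next lemma leads to global identifiability. Case (ii) is used for the Fisher information.

\begin{lemma}\label{lem:cluster}
Let $R_j,Q_j$ be quadratics with $\sum_{j=1}^nR_je^{Q_j}=0$ on the cube, and let $X_0\subseteq[d]$. Assume either that
\begin{enumerate}
\item[(i)] the $R_j$ are constants and $X_0=\emptyset$, or that
\item[(ii)] the $e^{Q_j}$ are linearly independent on every subcube with free coordinates $X_0$.
\end{enumerate}
Put $N=2n(|X_0|+800n^3)$ and $\rho=(C_2+1)N^2$. Join $j$ and $k$ when $\crk(Q_j-Q_k)\le\rho$, and call the connected components of this graph clusters. Then $\crk R_j\le\rho$ for all $j$. Moreover, with probability at least $9/10$, the sum of $R_j(x)e^{Q_j(x)}$ over every cluster is zero.
\end{lemma}

\begin{proof}
\emph{Stabilizing the relations.} In case (i), list the functions $e^{Q_j}$. In case (ii), list both the $e^{Q_j}$ and the $R_je^{Q_j}$. For $X\subseteq[d]$, let $W_X(x)$ be the space of linear relations among the listed functions on the subcube through $x$ with free coordinates $X$. The given identity belongs to every $W_X(x)$, and
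\[
W_{X\cup\{a\}}(x)=W_X(x)\cap W_X(x^a).
\]
Put $\eta=1/(200n^2)$. Start from $X=X_0$, and add a coordinate $a$ whenever $P(W_X(x)\ne W_X(x^a))>\eta$. The intersection of two different subspaces is smaller than at least one of them. Each addition therefore lowers $E\dim W_X(x)\in[0,2n]$ by more than $\eta/2$. The process stops with $|X|\le|X_0|+800n^3$.

Write $x=(\xi,y)$ with $\xi=x_X$, and put $W(y)=W_X(x)$. On the cube of values of $y$, this map satisfies the hypothesis of Lemma~\ref{lem:rank}.

\emph{Choosing the statistics.} Put $Q_j^0(y)=Q_j(0,y)$ and $R_j^0(y)=R_j(0,y)$. For $a\in X$, the coefficient of the monomial $\xi_a$ in $Q_j(\cdot,y)$ or $R_j(\cdot,y)$ is affine in $y$. Let $u(y)$ consist of the exponentials of these coefficients for the $Q_j$, and the coefficients themselves for the $R_j$. Pad it with constants to length $N$. Then
\[
e^{Q_j(\xi,y)}=e^{Q_j^0(y)}f_j(\xi;u(y)),\qquad R_j(\xi,y)=R_j^0(y)+r_j(\xi;u(y)),
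\]
where, for each $\xi$, $f_j$ and $r_j$ are polynomials in $u$ of degrees at most $|X|$ and one.

\emph{Case (i).} For each value of $W$, choose $\mathcal B\subseteq[n]$ indexing a basis among the restricted functions. The relations
\[
e^{Q_k}=\sum_{j\in\mathcal B}\alpha_{kj}e^{Q_j}\qquad(k\notin\mathcal B)
\]
span $W$, and their coefficients depend only on $W$. They can be rewritten as
\[
f_k=\sum_{j\in\mathcal B}\bar\alpha_{kj}f_j,\qquad \bar\alpha_{kj}=\alpha_{kj}e^{Q_j^0-Q_k^0}.
\]
Regard the $f_j$ as vectors indexed by $\xi$, and solve the normal equations by Cramer's rule. This expresses $\bar\alpha_{kj}$ as a ratio of polynomials in $u(y)$ that depend only on $(\mathcal B,k,j)$. Their degrees are at most $2n|X|\le N^2$. The denominator is the Gram determinant of the basis, so it is nonzero throughout the level set. On a level set with $\alpha_{kj}\ne0$, the function $Q_j^0-Q_k^0-\log|\bar\alpha_{kj}|$ is therefore defined and constant.

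If $j$ and $k$ lie in different clusters, then $\crk(Q_j^0-Q_k^0)\ge\rho-|X|\ge C_2N^2$. Apply Lemma~\ref{lem:rank} with one function $\log|\bar\alpha_{kj}|$ for each $\mathcal B$ that contains $j$ and not $k$. The probability that $k\notin\mathcal B$ and relation $k$ involves $j$ is at most $8\eta+2^{-N}$. Since $n^2(8\eta+2^{-N})\le1/10$, with probability at least $9/10$ every spanning relation lies within one cluster. The part of the given identity in each cluster then belongs to $W(y)$, as required.

\emph{Case (ii).} Since $X\supseteq X_0$, we can choose for each value of $W$ a basis consisting of all the $e^{Q_j}$ and of the $R_je^{Q_j}$ with $j$ in some set $\mathcal B$. Then $W$ is spanned by relations
\[
\sum_{j=1}^n(\alpha_{kj}+\beta_{kj}R_j)e^{Q_j}=0\qquad(k\notin\mathcal B),
\]
where $\beta_{kk}=-1$, $\beta_{kj}=0$ for the other $j\notin\mathcal B$, and all coefficients depend only on $W$. Dividing by $e^{Q_k^0}$ gives $\sum_j(\bar\alpha_{kj}+\bar\beta_{kj}r_j)f_j=0$, where
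\[
\bar\beta_{kj}=\beta_{kj}e^{Q_j^0-Q_k^0},\qquad
\bar\alpha_{kj}=(\alpha_{kj}+\beta_{kj}R_j^0)e^{Q_j^0-Q_k^0}.
\]
This is the expansion of $r_kf_k$ in the independent vectors $f_j$ $(j\in[n])$ and $r_jf_j$ $(j\in\mathcal B)$. As before, its coefficients are ratios of polynomials in $u(y)$ with a common nonzero denominator. The degrees are now at most $4n(|X|+1)\le N^2$.

On a level set where $\beta_{kj}\ne0$, both
\[
Q_j^0-Q_k^0-\log|\bar\beta_{kj}|\qquad\text{and}\qquad R_j^0-\bar\alpha_{kj}/\bar\beta_{kj}
\]
are constant. Where $\beta_{kj}=0\ne\alpha_{kj}$, the function $Q_j^0-Q_k^0-\log|\bar\alpha_{kj}|$ is constant. The splitting into clusters follows as in case (i), with two functions for each $\mathcal B$.

Finally, fix $j$. The given identity has coefficient one on $R_je^{Q_j}$, so on every level set some $\beta_{kj}$ is nonzero. Apply Lemma~\ref{lem:rank} to $R_j^0$ and the at most $n2^n\le2^N$ functions $\bar\alpha_{kj}/\bar\beta_{kj}$. Its event $\mathcal E$ is the whole cube. Hence $\crk R_j^0<C_2N^2$, and $\crk R_j\le\rho$.
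\end{proof}

\subsection{Splitting an identity}

\begin{lemma}\label{lem:most}
In the setting of Lemma~\ref{lem:cluster}, let $J\subseteq[n]$ be a nonempty set such that the $Q_j$, $j\in J$, have the same interactions. Suppose that $G(Q_j-Q_k)$ has a matching with $40C_1n^8\rho^2$ edges whenever $j\in J$ and $k\notin J$. Then $\sum_{j\in J}R_je^{Q_j}$ vanishes with probability at least $4/5$.
\end{lemma}

\begin{proof}
The set $J$ lies in one cluster $\mathcal C$. Fix $j_0\in J$. Apply Lemma~\ref{lem:forms} to the differences along a spanning tree of $\mathcal C$ and to the $R_j$, $j\in\mathcal C$. Condition on the at most $4n\rho$ coordinates it provides. On the remaining cube there is a linear map $\lambda$ into $\R^t$, with $t=6n\rho$, such that
\[
Q_j-Q_{j_0}=q_j\circ\lambda,\qquad R_j=r_j\circ\lambda\qquad(j\in\mathcal C)
\]
for polynomials $q_j,r_j$ of degree at most two. Put $F=\sum_{j\in\mathcal C}r_je^{q_j}$.

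For each $k\in\mathcal C\setminus J$, the graph $G(Q_k-Q_{j_0})$ still has a matching with $36C_1n^8\rho^2=C_1n^6t^2$ edges on the free coordinates. Apply Lemma~\ref{lem:flat} to these matchings. If $\{a,b\}$ is the edge selected for $k$, then $\lambda(x)+L$ contains the images of the four cells obtained from $x$ by varying $x_a$ and $x_b$. For every $j\in J$, the difference $Q_k-Q_j$ is nonconstant on those cells. By (F4), if $F\equiv0$ on $\lambda(x)+L$, then the sum over $J$ vanishes at $x$.

The conditional probability that the sum over $\mathcal C$ vanishes while the sum over $J$ does not is thus at most $1/10$. Average over the fixed coordinates and use Lemma~\ref{lem:cluster}.
\end{proof}

\begin{lemma}\label{lem:exact}
There is a constant $C_3$ with the following property. Let $\sum_{j=1}^nc_je^{Q_j}=0$ on the cube, with $c_j\in\R$. Suppose that the $Q_j$, $j\in J$, have the same interactions, and that $G(Q_j-Q_k)$ has a matching with $C_3n^{24}$ edges whenever $j\in J$ and $k\notin J$. Then $g=\sum_{j\in J}c_je^{Q_j}$ vanishes on the whole cube.
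\end{lemma}

\begin{proof}
Suppose $g(x^*)\ne0$. The differences $Q_j-Q_k$ within $J$ are affine. Whenever one of them depends on at least one but fewer than $C_1n^8$ free coordinates, fix those coordinates at their values in $x^*$. Each step merges two classes of proportional functions among the $e^{Q_j}$, $j\in J$. At most $C_1n^9$ coordinates are therefore fixed.

On the resulting subcube, collect proportional terms to write
\[
g=e^{Q_{j_0}}\sum_{i=1}^sc_i'e^{\ell_i},
\]
where $j_0\in J$, $s\le n$, and the $\ell_i$ are linear forms whose pairwise differences involve at least $C_1n^8$ coordinates. The subcube contains $x^*$, so we may assume $c_1'\ne0$. Apply Lemma~\ref{lem:flat} with $\lambda=(\ell_1,\dots,\ell_s)$ and $F(u)=\sum_ic_i'e^{u_i}$. For each $i\ge2$, use the family of single coordinates that occur in $\ell_i-\ell_1$. Every $u_i-u_1$ with $i\ge2$ is then nonconstant on $L$. By (F4), $F$ vanishes identically on no translate of $L$. Hence $P(g=0)\le1/10$ on the subcube.

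Now apply Lemma~\ref{lem:most} on the same subcube, in case (i), where $\rho=O(n^8)$. It requires matchings of size $O(n^{24})$, and at least $C_3n^{24}-C_1n^9$ edges of each given matching remain. For large $C_3$ it yields $P(g=0)\ge4/5$, a contradiction.
\end{proof}

\subsection{Proofs of the main results and examples}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Subtracting the two mixtures gives an identity $\sum_{j=1}^nc_je^{Q_j}=0$ with $n=K+\tilde K$. Call $j$ and $k$ equivalent if $G(Q_j-Q_k)$ has no edge after the vertices of $D$ are deleted. Start with $D=\emptyset$. Whenever an inequivalent pair has no matching of size $C_3n^{24}$ outside $D$, add to $D$ the vertices of a maximal matching of its remaining graph. The pair becomes equivalent, and equivalent pairs stay so. There are thus fewer than $n$ steps, and $|D|\le2C_3n^{25}$.

For each value of $x_D$, Lemma~\ref{lem:exact} applies to every equivalence class on the remaining cube. The sum over each class therefore vanishes at every cell, which is \eqref{eq:split}. Summing \eqref{eq:split} over the cells gives the statement about weights.
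\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(a) Take $C'>2^{25}C$, and consider a competing mixture with $\tilde K\le K$. The set $D$ of Theorem~\ref{thm:split} has fewer than $\sep(\bm\Theta)$ elements, so the $K$ arrays $\bm\theta^{(k)}_{-D}$ are distinct. Each must occur in the competitor. Hence $\tilde K=K$ and each occurs exactly once. After relabeling, \eqref{eq:split} reads $w^{(k)}\bm p(\bm\theta^{(k)})=\tilde w^{(k)}\bm p(\tilde{\bm\theta}^{(k)})$. Summing over cells gives $w^{(k)}=\tilde w^{(k)}$, and then $\bm\theta^{(k)}=\tilde{\bm\theta}^{(k)}$.

(b) All cell probabilities are positive. A null vector $(\dot{\bm w},\dot{\bm\Theta})$ of the Fisher information is therefore a direction in which $\bm p_{\rm mix}$ has derivative zero. With $Q_k(x)=\log p_x(\bm\theta^{(k)})$, this says that $\sum_kR_ke^{Q_k}=0$, where
\[
R_k(x)=\dot w^{(k)}+w^{(k)}\Big(\sum_v\dot\theta^{(k)}_vx_v+\sum_{v'<v}\dot\theta^{(k)}_{v'v}x_{v'}x_v-\mu_k\Big)
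\]
and the constant $\mu_k$ makes the bracket have mean zero under component $k$.

Choose a matching of size $C_3K^{24}$ in each $G_{kl}$, and let $X_0$ be the set of all their vertices. Then $|X_0|\le C_3K^{26}$. Lemma~\ref{lem:exact}, applied with singletons $J$, shows that the $e^{Q_k}$ are linearly independent on every subcube with free coordinates $X_0$. So case (ii) of Lemma~\ref{lem:cluster} holds, with $N=O(K^{27})$ and $\rho=O(K^{54})$.

Lemma~\ref{lem:most} now requires matchings of size $O(K^{116})$, which exist if $C'$ is large. With $J=\{k\}$ it gives $P(R_k=0)\ge4/5$. A nonzero quadratic is nonzero on at least a quarter of the cube, as one sees by fixing all variables outside a monomial of top degree. Hence $R_k=0$ for every $k$. It follows that $\dot{\bm\theta}^{(k)}=0$, and then that $\dot w^{(k)}=0$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:star}]
Put $f(x)=\exp(x_1\sum_{v\ge2}x_v)$. The cell probabilities are $a+bf$ for some $a,b>0$. Since $(1-x_1)f=1-x_1$,
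\[
a+bf=\big[a+\varepsilon(1-x_1)\big]+\big[b-\varepsilon(1-x_1)\big]f .
\]
For small $|\varepsilon|$, both summands are positive multiples of Ising models, and their main effects for variable $1$ vary with $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:lower}]
Put $s_v=2x_v-1$. The Clauser--Horne--Shimony--Holt expression $s_2(s_1+s_3)+s_4(s_3-s_1)$ takes only the values $\pm2$, and its graph is a four-cycle. Let $T$ be the sum of $2K-2$ copies of it on disjoint sets of variables. Take components proportional to $e^{t_kT}$, with distinct $t_k$. The separation is $4K-4$.

The cell probabilities depend on $x$ only through $T$, which takes $2K-1$ values. They therefore lie in an affine space of dimension $2K-2$. The $t_k$ and the weights provide $2K-1$ free parameters, so the Jacobian always has a kernel and the Fisher information is singular. Near a point where this Jacobian has maximal rank, the constant rank theorem gives a curve of parameters with the same distribution.

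For the second statement use $T=\sum_{i=1}^{K-1}x_{2i-1}x_{2i}$ and fixed weights. All main effects are zero, the separation is $K-1$, and $K$ parameters map into an affine space of dimension $K-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potts}]
Put $n=K+\tilde K$ and $m=C_3n^{24}$. Construct $D$ as in the proof of Theorem~\ref{thm:split}, with matching threshold $n^2m$. Then $|D|\le2C_3n^{27}$. There are at most $n^2/2$ inequivalent pairs. We can therefore choose greedily, for each of them, a matching of size $m$ outside $D$, in such a way that no two of these matchings share a vertex.

Fix a cell $x^*$. For a chosen edge $\{a,b\}$, the difference of the two interaction tables is not additive. There are thus levels $s_a,s_b$ such that its $2\times2$ contrast on $\{x_a^*,s_a\}\times\{x_b^*,s_b\}$ is nonzero. Restrict each matched variable to its two levels, and fix all other variables as in $x^*$. The result is a binary cube containing $x^*$. On it, equivalent components have equal interactions, and inequivalent ones differ on a matching of size $m$. By Lemma~\ref{lem:exact}, the sum over each class vanishes at $x^*$. Since $x^*$ is arbitrary, this proves \eqref{eq:split}. Identifiability follows as in Theorem~\ref{thm:id}(a).
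\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We begin, as do \citet{miao2023}, by comparing cells with the zero cell. Write $p(x)$ for the common cell probabilities. The ratios $p(x)/p(0)$ at the unit vectors determine the common main effects $h=(\theta_v)_v$. Let $Q_k$ be the interaction part of component $k$, and put $\pi_k=w^{(k)}p_0(\bm\theta^{(k)})/p(0)$. These numbers sum to one, and
\begin{equation}\label{eq:small}
\frac{p(x)}{p(0)e^{h\cdot x}}=1+\sum_k\pi_k\big(e^{Q_k(x)}-1\big).
\end{equation}
The cells supported in $V_k$ therefore determine the function $\pi_k(e^{Q_k}-1)$. Moreover,
\[
w^{(k)}=p(0)\sum_xe^{h\cdot x}\big[\pi_k+\pi_k(e^{Q_k(x)}-1)\big].
\]
So the two mixtures have the same $w^{(k)}$ exactly when they have the same $\pi_k$, and in that case they have the same $Q_k$. It remains to show that component $k$ is exceptional if $t=\pi_k/\tilde\pi_k\ne1$.

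We have $\tilde Q_k=\chi(Q_k)$, where $\chi(s)=\log(1-t+te^s)$. In particular $\tilde\theta_e=\chi(\theta_e)$ for every pair $e$, so both mixtures give component $k$ the same graph. Direct expansion gives
\begin{equation}\label{eq:chi}
e^{\chi(s+s')}-e^{\chi(s)+\chi(s')}=t(1-t)(e^s-1)(e^{s'}-1).
\end{equation}
Hence no set of vertices induces exactly two edges. Excluding induced paths with two edges shows that each connected component of the graph is a clique. Excluding two induced disjoint edges shows that at most one of these cliques has an edge.

Suppose this clique has at least four vertices, and consider four of them. Put $a_e=e^{\theta_e}-1\ne0$. Every triangle satisfies $\prod_e(1+ta_e)=1-t+t\prod_e(1+a_e)$, which simplifies to $\sum_e1/a_e=-(1+t)$. Comparing the four triangles shows that opposite edges have equal interactions, in both mixtures. If $s$ is the sum of the interactions on a triangle, the cell supported on all four vertices then gives $\chi(2s)=2\chi(s)$. By \eqref{eq:chi}, $s=0$.

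Thus $\sum_e\theta_e=0$ and $\sum_e\chi(\theta_e)=\chi(0)=0$ on a triangle. The function $\chi$ is strictly convex on its interval of definition if $t<1$, and strictly concave if $t>1$. Jensen's inequality forces all three $\theta_e$ to be zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:tri}]
Let $Q$ and $Q'$ be the quadratics in three variables given by the first and second triples. Checking the three edges and the full triangle gives $e^{Q'}-1=2(e^Q-1)$. Choose weights so that $(\pi_1,\pi_2)=(2/3,1/3)$ in the first mixture and $(1/3,2/3)$ in the second. The right side of \eqref{eq:small} is then the same for both, and so are the normalized probabilities.
\end{proof}

\end{document}
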